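# DIMENSION-FREE RATES AND LOWER BOUNDS FOR LINEARIZED LAGRANGIAN ALGORITHMS ON CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the major iterations of algorithms which minimize one Lagrangian at a time and otherwise use the constraints through their linearizations. The multipliers range over a convex body $U$, and every Lagrangian is assumed convex and continuously differentiable on a bounded polyhedron. To reduce the error to $\varepsilon$ times the initial duality gap, $O(\log(1/\varepsilon))$ major iterations suffice if $U$ is an ellipsoid, $O((p/\log p)\log(1/\varepsilon))$ if it is an $\ell_p$ ball with $p\ge2$, and $O(1/\varepsilon)$ if it is any centrally symmetric body. The constants are absolute.

Within this class of algorithms, and in sufficiently high dimension, the first bound is optimal, the second is optimal for $2^{-p}\le\varepsilon\le p^{-2}$, and the third is optimal for a box. For a general family of bodies, a bound independent of dimension exists exactly when a projective measure of asymmetry is bounded.

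## 1. INTRODUCTION

The algorithms of [Rosen, Kreuser, 72] and [Robinson, 72] replace a nonlinear program by a sequence of major iterations, each minimizing a Lagrangian subject to linearized constraints. Their theory is local. Rosen and Kreuser suggest, in their Remark 2.3.2, that convexity should give global convergence, and they report small iteration counts from distant starting points. The method was developed into MINOS [Murtagh, Saunders, 82], and a globally convergent elastic form is given in [Friedlander, Saunders, 05].

Here we ask when the number of major iterations can be bounded independently of the size and conditioning of the problem. For convex problems the answer depends on the shape of the set of multipliers.

The closest global bounds known to us all depend on further data.

- Cutting planes in the multiplier space converge linearly, at a cost polynomial in the number of constraints (see, e.g., [Xu, 20]).
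- In robust optimization the multiplier set is the uncertainty set. There [Ben-Tal et al., 15] use $O(1/\varepsilon^2)$ nominal problems, with a constant involving a diameter and a Lipschitz bound.
- The linear rates of [Doikov, Nesterov, 21] require uniform convexity and Lipschitz derivatives.
- Path following [Nesterov, Nemirovskii, 94] requires compatibility with a self-concordant barrier. For an $\ell_p$ ball with $p\ne2$, the parameter of such a barrier grows with the dimension.

The rates obtained below for balls involve none of these quantities. They count major iterations only, and subproblems are solved exactly. The lower bounds hold for the class of methods defined in 2.4.

Several ingredients are borrowed. The inner loop is dual averaging under relative smoothness [Bauschke et al., 17], [Lu et al., 18], with a Lagrangian as the reference function. The hard problems are chains in the tradition of [Nesterov, 04], with hidden links as in [Woodworth, Srebro, 16] and [Carmon et al., 21]. Asymmetry and projective maps were connected with complexity in [Belloni, Freund, 09]. The two dual descriptions of asymmetry which we use appear in [Matsumoto, Kimura, 18].

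## 2. THE ALGORITHM AND ASSUMPTIONS

### 2.1 The Problem

Let $X\subset\mathbb R^n$ be a nonempty bounded polyhedron, and let $U\subset\mathbb R^m$ be compact and convex with nonempty interior. Put

$$\psi(x,\lambda)=\phi_0(x)+\sum_{j=1}^m\lambda_j\phi_j(x),\qquad f(x)=\max_{\lambda\in U}\psi(x,\lambda),\qquad d(\lambda)=\min_{x\in X}\psi(x,\lambda).$$

The problem is to minimize $f$ over $X$.

For $U=[0,R]^m$ with $R$ larger than the optimal multipliers, this is the exact penalty form of minimizing $\phi_0$ subject to $\phi_j\le0$. For an $\ell_p$ ball, $f$ is $\phi_0$ plus the dual norm of $(\phi_1,\dots,\phi_m)$. In general $f$ is the robust counterpart of $\psi$ with uncertainty set $U$.

### 2.2 Definitions

A prime denotes transposition, $\log$ is the natural logarithm, and $c,C$ are positive absolute constants. The linearization about $x$ is

$$h(y,\lambda)=\psi(x,\lambda)+\nabla_x\psi(x,\lambda)'(y-x).$$

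Inequalities between affine functions of $\lambda$ are understood to hold on $U$. Let $K$ be the cone of affine functions which are nonnegative on $U$. When the Lagrangians are convex, every linearization error $\psi(y,\cdot)-h(y,\cdot)$ belongs to $K$.

For $s$ affine, $u\in U$ and $\tau>0$, call the pair $(s,u)$ **$\tau$-centered** if

**2.2.1** $$s(v)\,a(u)\ge\tau\,a(v)\qquad\text{for all }v\in U,\ a\in K.$$

Thus an error $a$, measured at the single multiplier $u$, is bounded everywhere by a multiple of the slack $s$. Taking $a=1$ gives $s\ge\tau$.

For $s>0$ on $U$ define

**2.2.2** $$\kappa(s)=\min\{g(s)\mid g\text{ a linear functional},\ a\le g(a)\,s\text{ for all }a\in K\}.$$

By separation, a nonzero functional which is nonnegative on $K$ has the form $g(a)=a(u)/\tau$ with $u\in U$ and $\tau>0$. So $\kappa(s)$ is the least value of $s(u)/\tau$ over $\tau$-centered pairs $(s,u)$.

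The number $\kappa(1)-1$ is Minkowski's measure of asymmetry of $U$ [Grünbaum, 63]. Likewise $\kappa(s)-1$ is the asymmetry of the projective image $\{(1,v)/s(v)\mid v\in U\}$.

Fix a Minkowski center $\lambda^0$, that is, a point for which $(1,\lambda^0)$ is $1/\kappa(1)$-centered. It is interior to $U$. If $U$ is centrally symmetric, $\lambda^0$ is its center and $\kappa(1)=2$. For $0<\delta\le1$ put

$$\kappa_\delta=\sup\{\kappa(s)\mid s(\lambda^0)=1,\ s\ge\delta\}.$$

This is nonincreasing in $\delta$, and $\kappa_1=\kappa(1)$.

### 2.3 The Algorithm

The algorithm proceeds in cycles. Between cycles it holds $\bar x\in X$, $\bar\lambda\in U$, numbers $\bar t$ and $\Delta$, and an integer $\bar M$. Writing $\bar s=\bar t-\psi(\bar x,\cdot)$, these satisfy

**2.3.0** $$\bar t-d(\bar\lambda)\le\Delta,\qquad(\bar s,\bar\lambda)\text{ is }\Delta/\bar M\text{-centered}.$$

In particular $f(\bar x)-d(\bar\lambda)\le\Delta$.

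**Step 0:** Set $\bar x=x^0$, $\bar\lambda=\lambda^0$, $\bar t=f(x^0)+1$, $\Delta=2$, $\bar M=\lceil2\kappa_1\rceil$.

**Step 1:** Set $L=4\bar M$, $T=8L$, $M=\lceil32\kappa_{\Delta/18}\rceil$ and $Q_0=L\psi(\cdot,\bar\lambda)$.

**Step 2:** For $i=1,\dots,T$, let $h_i$ be the linearization about a minimizer of $Q_{i-1}$ over $X$. Find $y_i\in X$, $u_i\in U$ and $t_i$ such that, with $s_i=t_i-h_i(y_i,\cdot)$ and $Q_i=Q_{i-1}+h_i(\cdot,u_i)$,

$$(s_i,u_i)\text{ is }\Delta/M\text{-centered},\qquad Q_{i-1}(y_i)+t_i-\min_XQ_i\le\frac\Delta8\bigl(1+s_i(\lambda^0)\bigr).$$

**Step 3:** Set $D=\sum_i[\psi(y_i,\cdot)-h_i(y_i,\cdot)]$, $B=\bar MD(\bar\lambda)/\Delta$, and

$$x^+=\frac{B\bar x+\sum y_i}{B+T},\qquad t^+=\frac{B\bar t+\sum t_i}{B+T},\qquad\lambda^+=\frac{L\bar\lambda+\sum u_i}{L+T}.$$

Replace $(\bar x,\bar t,\bar\lambda,\Delta,\bar M)$ by $(x^+,t^+,\lambda^+,\Delta/2,M)$. Stop if $\Delta\le\varepsilon$. Otherwise return to Step 1.

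**Remark 2.3.1.** By Lemma 3.1 below, Step 2 is a convex feasibility problem in $(y_i,t_i,u_i)$. The only nonlinear function of the data in it is $\psi(\cdot,\bar\lambda)$. The centering constraint depends on $U$ alone, and we make no claim about its cost for arbitrary $U$. For the bodies of Section 4 it is replaced by an explicit convex penalty on the linearized constraints.

### 2.4 Assumptions

**2.4.1** The $\phi_j$ are continuously differentiable near $X$, and $\psi(\cdot,\lambda)$ is convex on $X$ for every $\lambda\in U$.

**2.4.2** A point $x^0\in X$ is given with $f(x^0)-d(\lambda^0)\le1$.

The second assumption only fixes the unit of error. By the minimax theorem, $f^*=\min_Xf=d(\lambda^*)$ for some $\lambda^*\in U$.

The lower bounds refer to the following class. At major iteration $k=0,1,\dots$ a **Lagrangian method** first chooses $\lambda\in U$. It then takes for $x^{k+1}$ a solution of

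**2.4.3** $$\min_{x\in X}\ \psi(x,\lambda)+\pi'x$$

for some $\pi$ in the span of the gradients $\nabla\phi_j(x^i)$, $0\le j\le m$, $i\le k$. Before choosing $\pi$ it may inspect, free of charge, the solutions and optimal values of 2.4.3 for all such $\pi$. It then learns all values $\phi_j(x^{k+1})$ and gradients $\nabla\phi_j(x^{k+1})$. Its answer is a convex combination of the $x^i$. Its choices may be random.

Linearized constraints, shifted or elastic, and any number of earlier cuts enter the optimality conditions through such a term $\pi$. So the class covers the Rosen–Kreuser and Robinson subproblems.

It also covers 2.3. There $y_i$ may be replaced by a minimizer of $Q_{i-1}$ subject to the linear constraints $h_i(y,\cdot)=h_i(y_i,\cdot)$, and the optimal values of these problems are determined by those of 2.4.3 through duality. A cycle therefore costs at most $2T+1\le65\bar M$ major iterations.

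Let $N(U,\varepsilon)$ be the least $N$ for which some Lagrangian method, on every problem satisfying 2.4.1 and 2.4.2 in any number of variables, attains $f(x)-f^*\le\varepsilon$ within $N$ major iterations with probability at least $1/2$. The example $\psi=-x$ on $[0,1]$ with $x^0=0$ shows that $N(U,\varepsilon)\ge1$ for $\varepsilon<1$. We use this to absorb additive constants.

## 3. CONVERGENCE THEOREMS

Let $0<\varepsilon\le1/3$, and write $N=N(U,\varepsilon)$.

**Theorem 1.**

**(a)** *If $U$ is an ellipsoid and $m\ge2$, then*
$$c\log\frac1\varepsilon\le N\le C\log\frac1\varepsilon .$$

**(b)** *If $U$ is an $\ell_p$ ball with $2\le p<\infty$, then*
$$N\le C\frac p{\log p}\log\frac1\varepsilon .$$
*The reverse inequality holds, with $c$ in place of $C$, when $2^{-p}\le\varepsilon\le p^{-2}$ and $m\ge p^3$.*

**(c)** *If $U$ is an $\ell_p$ ball with $1<p\le2$, and $r=p/(p-1)$, then*
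$$N\le C\sqrt r\,\log\frac r\varepsilon .$$
*Also $N\ge c\sqrt{r/\log r}$ when $\varepsilon\le1/r$ and $m\ge r$.*

**(d)** *If $U$ is centrally symmetric, then $N\le C/\varepsilon$. If $U$ is a box and $m\ge\varepsilon^{-2}$, then $N\ge c/\varepsilon$.*

**Theorem 2.** *For every $U$,*

$$c\sqrt{\kappa_\varepsilon}\ \le\ N\ \le\ C\sum_{i\ge0,\ 2^{-i}>\varepsilon}\kappa_{2^{-i}} .$$

*In particular $N=O(\kappa_\varepsilon\log(1/\varepsilon))$, and $N$ is bounded over a family of bodies if and only if $\kappa_\varepsilon$ is.*

All upper bounds are attained by deterministic methods, which also return a multiplier $\lambda$ with $f(x)-d(\lambda)\le\varepsilon$. All lower bounds use $C^\infty$ data.

Theorem 2 rests on the five lemmas of this section. Theorem 1 is proved in Section 4.

**Lemma 3.1:**

(i) *The $\tau$-centered pairs form a closed convex set.*

(ii) *$\kappa_\delta\le\kappa_1/\delta$, and $\kappa_{\delta/\rho}\le4\rho\,\kappa_\delta$ for $\rho\ge1$.*

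(iii) *If $\sigma=\min_Us>0$ and $\kappa(s)\le\kappa$, there is a $u$ with $s(u)\le2\sigma$ such that $(s,u)$ is $\sigma/(2\kappa)$-centered.*

*Proof:* (i) For fixed $v$ and $a$, condition 2.2.1 bounds from below the product of two nonnegative affine functions of $(s,u)$. This defines a closed convex set.

(ii) For the first inequality use $g(a)=\kappa_1a(\lambda^0)/\delta$ in 2.2.2. It implies the second when $\delta>1/2$.

Let $\delta\le1/2$, $s(\lambda^0)=1$ and $s\ge\delta/\rho$. Then $\tilde s=(1-\delta)s+\delta$ satisfies $\kappa(\tilde s)\le\kappa_\delta$ and $s/2\le\tilde s\le2\rho s$. If $g$ is optimal for $\tilde s$, then $2\rho g$ is admissible for $s$, and $2\rho g(s)\le4\rho\kappa_\delta$.

(iii) Let $g$ be optimal for $s$, let $s(v_0)=\sigma$, and put $\tilde g(a)=g(a)+\kappa a(v_0)/\sigma$. This functional is admissible, and

$$\tilde g(s)\le2\kappa,\qquad\kappa/\sigma\le\tilde g(1)\le\tilde g(s)/\sigma\le2\kappa/\sigma .$$

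Write $\tilde g(a)=a(u)/\tau$. Then $\tau=1/\tilde g(1)\ge\sigma/(2\kappa)$ and $s(u)=\tilde g(s)/\tilde g(1)\le2\sigma$. ∎

**Lemma 3.2:** *Step 2 has a solution.*

*Proof:* Write $Q=Q_{i-1}$ and $h=h_i$. For $y\in X$ put

$$w=\max_Uh(y,\cdot)-h(y,\lambda^0),\quad\sigma=\frac\Delta{16}(1+w),\quad t=\max_Uh(y,\cdot)+\sigma,\quad s=t-h(y,\cdot).$$

These depend continuously on $y$. We have $\min_Us=\sigma$ and

$$\frac\sigma{s(\lambda^0)}=\frac\sigma{\sigma+w}\ge\frac\Delta{\Delta+16}\ge\frac\Delta{18}.$$

Since $\kappa$ is unchanged by scaling, $\kappa(s)\le\kappa_{\Delta/18}$. By Lemma 3.1 the set

$$\Gamma(y)=\{u\mid s(u)\le2\sigma,\ (s,u)\text{ is }\Delta/M\text{-centered}\}$$

is nonempty and convex, and $\Gamma$ has a closed graph. The map $u\mapsto\arg\min_X[Q+h(\cdot,u)]$ has the same properties.

Kakutani's fixed point theorem on $X\times U$ gives $u\in\Gamma(y)$ such that $y$ minimizes $Q+h(\cdot,u)$. The left side of the inequality in Step 2 then equals

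$$t-h(y,u)=s(u)\le\frac\Delta8(1+w)\le\frac\Delta8\bigl(1+s(\lambda^0)\bigr).\qquad∎$$

**Lemma 3.3:** *A cycle preserves 2.3.0. This holds for any integer $M$ with which Step 2 is carried out.*

*Proof:* Add a constant to $\phi_0$ so that $f^*=0$. Then $0\le\bar t\le\Delta\le2$, $d(\bar\lambda)\ge-\Delta$ and $d(\lambda^0)\ge-1$.

Put $V_i=\min_XQ_i$ and $D_i=\psi(y_i,\cdot)-h_i(y_i,\cdot)\in K$. The function $Q_{i-1}$ differs from $L\psi(\cdot,\bar\lambda)$ by an affine function, and $h_i$ is taken at its minimizer. Hence $Q_{i-1}(y_i)\ge V_{i-1}+LD_i(\bar\lambda)$, and Step 2 gives

**3.3.1** $$t_i+LD_i(\bar\lambda)\le V_i-V_{i-1}+\frac\Delta8\bigl(1+s_i(\lambda^0)\bigr).$$

Define

$$S=\sum s_i,\qquad Z=\sum t_i+B\Delta,\qquad Y=-(L+T)\,d(\lambda^+)\ge0 .$$

Since $(\bar s,\bar\lambda)$ is centered, $D\le B\bar s$. Therefore

**3.3.2** $$S\le\sum_i\bigl[t_i-\psi(y_i,\cdot)\bigr]+B\bar s .$$

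On $X$ we have $\psi(\cdot,\lambda^*)\ge0$ and $\psi(\cdot,\lambda^0)\ge-1$. Evaluating 3.3.2 at these two multipliers gives

$$0\le S(\lambda^*)\le Z,\qquad S(\lambda^0)\le Z+T+B .$$

Also $V_0\ge-L\Delta$ and $LD(\bar\lambda)=4B\Delta$. Since $h_i(\cdot,u_i)\le\psi(\cdot,u_i)$, we have $V_T\le-Y$. Summing 3.3.1 now gives

$$Z+3B\Delta+Y\le L\Delta+\frac\Delta8(2T+Z+B)\le\frac38T\Delta+\frac14(Z+3B\Delta+Y),$$

and so

**3.3.3** $$Z+3B\Delta+Y\le T\Delta/2 .$$

It follows that $t^+-d(\lambda^+)\le(Z+Y)/T\le\Delta/2$, and that $B\le T/6$.

Let $\tilde u=\sum u_i/T$. By Lemma 3.1(i), the pair $(S/T,\tilde u)$ is $\Delta/M$-centered. Convexity in $x$ and 3.3.2 give

$$t^+-\psi(x^+,\cdot)\ge\frac S{B+T}\ge\frac67\cdot\frac ST .$$

Moreover $a(\lambda^+)\ge\frac89a(\tilde u)$ for $a\in K$. Since $\frac67\cdot\frac89>\frac12$, the new pair is $\Delta/(2M)$-centered. ∎

The next lemma is the source of all the lower bounds.

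**Lemma 3.4:** *Fix $s_0\in K$. Let $(a_t,s_t)$, $t=1,\dots,T$, be random pairs of elements of $K$, with finitely many outcomes and $s_0\ge s_1\ge\dots\ge s_T$. Suppose that, for some $\mu,G>0$:*

(i) *for $t\ge2$ and each $u\in U$, given the earlier pairs, $a_t(u)\le s_{t-1}(u)-s_t(u)$ with probability at least $1/2$;*

(ii) *in every outcome some $u^*\in U$ satisfies $a_t(u^*)\ge s_{t-1}(u^*)+\mu$ for all $t$;*

(iii) *in every outcome $\max_U(a_1-s_0)+s_0(\lambda^0)\le G$.*

*Then $N(U,\varepsilon)\ge(T-1)/4$ for $\varepsilon<\mu/G$.*

*Proof:* Let $\zeta>0$ be small. Let $\omega$ be a $C^\infty$ convex function which vanishes on $(-\infty,0]$ and has slope 1 on $[\zeta,\infty)$. Then $z_+-\zeta\le\omega(z)\le z_+$.

Take $X=[0,1]^T$, with coordinates $x_1,\dots,x_T$ and the convention $x_0=1$. Start at the origin, and put

$$\psi(x,\cdot)=\zeta\|x\|^2-s_0+\sum_{t=1}^T\Bigl[\omega(x_{t-1}-x_t-\zeta)\,a_t+\omega(x_t)\,(s_{t-1}-s_t)\Bigr].$$

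This satisfies 2.4.1. By (iii) its initial gap is at most $G$, so $\psi/G$ satisfies 2.4.2.

The point $(1,\dots,1)$ shows that $f^*\le\zeta T$. If $x_T=0$, summation by parts and (ii) give

$$\psi(x,u^*)\ge\sum_t\Bigl[(x_{t-1}-x_t)_+\,a_t(u^*)-(x_{t-1}-x_t)\,s_{t-1}(u^*)\Bigr]-O(\zeta)\ge\mu-O(\zeta).$$

For small $\zeta$, therefore, no point with $x_T=0$ is an acceptable answer.

Now let $\pi$ be supported on the first $\ell$ coordinates. Call $t>\ell$ *good* for $\lambda$ if $a_t(\lambda)\le s_{t-1}(\lambda)-s_t(\lambda)$. For such a $t$, delete the terms of the sum after the $t$-th, and let $x$ be the unique solution of 2.4.3 for the truncated function.

The coordinates of $x$ after the $t$-th vanish. Also $x_t\le\zeta$, because for $x_t>\zeta$ the partial derivative in $x_t$ is at least

$$2\zeta x_t-a_t(\lambda)+s_{t-1}(\lambda)-s_t(\lambda)>0 .$$

The deleted terms are nonnegative, and for every multiplier they vanish at $x$ together with their gradients. So $x$ is also the unique solution for the full function. For all such $\pi$, everything the method sees is thus determined by the first $t$ pairs, and the new point and gradients are supported on the first $t$ coordinates.

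At the origin this holds with $\ell_0=1$. Let $\ell_{k+1}$ be the first index after $\ell_k$ which is good for the multiplier of iteration $k$, or $T$ if there is none. That multiplier depends only on the first $\ell_k$ pairs and on the method's own randomness. By (i), $E[\ell_{k+1}-\ell_k]\le2$.

After $N$ iterations, Markov's inequality shows that $\ell_N=T$ with probability at most $2N/(T-1)$. In all other cases the answer has $x_T=0$. Success with probability $1/2$ on every problem therefore requires $N\ge(T-1)/4$. ∎

**Lemma 3.5:** *If $\varepsilon<\delta/2$, then $N(U,\varepsilon)\ge\frac14\lfloor\sqrt{\kappa_\delta/8}\rfloor$.*

*Proof:* Put $\kappa=\kappa_\delta/2$. Choose $s\ge\delta$ with $s(\lambda^0)=1$ and $\kappa(s)>\kappa$. Let $A$ be the set of $a\in K$ with $\max_Ua/s=1$.

We claim that the convex hull of $A$ meets $s/\kappa-K$. Otherwise a nonzero functional $g$ separates the two sets. It is nonnegative on $K$, so we may normalize it by $g(s)=\kappa$, and then $g\ge1$ on $A$. Thus $g$ is admissible in 2.2.2, which contradicts $\kappa(s)>\kappa$.

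Hence there is a random $a\in A$, with finitely many values, such that $Ea\le s/\kappa$. Choose with it a point $v\in U$ where $a(v)=s(v)$.

Let $b=\lfloor\sqrt{\kappa/4}\rfloor$, which we may assume positive, and $T=b+1$. Take independent copies $(a^t,v^t)$ for $t=2,\dots,T$, and set

$$s_0=s_1=s,\qquad a_1=s+\delta,\qquad a_t=2b\,a^t,\qquad s_t=\Bigl(1-\frac{t-1}b\Bigr)s .$$

For $t\ge2$ we have $Ea_t\le s/(2b)$, so (i) of Lemma 3.4 follows from Markov's inequality.

Let $u^*$ be the convex combination of the $v^t$ with weights proportional to $1/s(v^t)$. For $t\ge2$,

$$\frac{a_t(u^*)}{s(u^*)}=\frac1b\sum_{i=2}^T\frac{a_t(v^i)}{s(v^i)}\ge2 .$$

So (ii) holds with $\mu=\delta$, and (iii) holds with $G=2$. ∎

*Proof of Theorem 2:* At Step 0 we have $\bar s\ge1$, so 2.3.0 holds. By Lemmas 3.2 and 3.3 every cycle can be completed and halves $\Delta$.

The first cycle has $\bar M=\lceil2\kappa_1\rceil$. Each later one has $\bar M=\lceil32\kappa_{\Delta/9}\rceil\le C\kappa_\Delta$ by Lemma 3.1(ii). Summing the costs $65\bar M$ gives the upper bound.

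The lower bound is Lemma 3.5 with $\delta=3\varepsilon$, since $\kappa_{3\varepsilon}\ge\kappa_\varepsilon/12$. ∎

## 4. EXAMPLES AND EXACT RATES

### 4.1 Symmetric Bodies

Let $U$ be centrally symmetric, and put $\delta=\Delta/8$. In Step 2, dropping subscripts, solve

$$\min_{y\in X}\ Q(y)+\delta\,h(y,\lambda^0)+(1-\delta)\max_{v\in U}h(y,v).$$

For a box this is a linearly constrained subproblem in elastic form.

Let $(y,v)$ be a saddle point, and set $u=(1-\delta)v+\delta\lambda^0$ and $t=h(y,v)+\delta$. Then $y$ minimizes $Q+h(\cdot,u)$, and $s(u)\le\delta(1+s(\lambda^0))$. Also $s\ge\delta$, and $a(u)\ge\frac\delta2\max_Ua$ for $a\in K$.

So Step 2 holds with $M=128/\Delta$. Summing over the cycles proves the upper bound in Theorem 1(d).

### 4.2 Ellipsoids and $\ell_p$ Balls with $p\ge2$

Let $\beta$ be concave and differentiable on the interior of $U$, and tend to $-\infty$ at the boundary. Put

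$$s_u(v)=\theta+\nabla\beta(u)'(v-u).$$

Call $\beta$ a **$\theta$-barrier** if $(s_u,u)$ is 1-centered for every interior $u$. Self-concordance is not required.

**Lemma 4.1:** *If $U$ has a $\theta$-barrier, then $\kappa_\delta\le\theta$ for all $\delta$, and $N\le C\theta\log(1/\varepsilon)$. The bound is attained with the subproblems*

$$\min_{y\in X}\ Q(y)+\max_u\,[h(y,u)+\tau\beta(u)],\qquad\tau=\Delta/M,\quad M=\lceil8\theta\rceil .$$

*Proof:* Given $s>0$, a maximizer $u$ of $\beta-\theta\log s$ has $s_u=\theta s/s(u)$. So $\kappa(s)\le\theta$.

Let $(y,u)$ be a saddle point of the subproblem, and put $t=h(y,u)+\theta\tau$. Stationarity in $u$ gives

**4.2.1** $$t-h(y,\cdot)=\tau s_u .$$

This slack forms a $\tau$-centered pair with $u$. Its value at $u$ is $\theta\tau\le\Delta/8$, and $y$ minimizes $Q+h(\cdot,u)$. So Step 2 holds, and Lemma 3.3 applies. ∎

**Lemma 4.2:** *Let $U=\{q\le1\}$, where $q$ is convex and differentiable and $\min q<1$. Put $R_u(z)=q(u+z)-q(u)-\nabla q(u)'z$. Suppose that for some $\gamma\ge1$*

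**4.2.2** $$R_u(-z/\gamma)\le R_u(z)\qquad\text{for all }u,z .$$

*Then $(\gamma+1)\log(1-q)$ is a $(2\gamma+2)$-barrier.*

*Proof:* Let $u$ be interior and $v\in U$. Put $z=v-u$, $w=1-q(u)$ and $b=\nabla q(u)'z$. Then $0\le R_u(z)\le w-b$, and so

$$\rho:=s_u(v)-1=2\gamma+1-(\gamma+1)b/w\ge\gamma .$$

Convexity of $R_u$ and 4.2.2 give $R_u(-z/\rho)\le\gamma(w-b)/\rho$. Hence

$$q(u-z/\rho)\le q(u)+\frac{\gamma w-(\gamma+1)b}\rho\le q(u)+w=1 .$$

Thus $a(u-z/\rho)\ge0$ for $a\in K$. This is the inequality $s_u(v)a(u)\ge a(v)$. ∎

For an ellipsoid $q$ is quadratic and $\gamma=1$.

For $q=\sum|u_j|^p$ with $p\ge2$, we claim that 4.2.2 holds with $\gamma=8p/\log p$. (Estimates of this remainder also underlie iterative refinement for $\ell_p$ regression [Adil et al., 19].) It suffices to treat one coordinate. The case $u=0$ is clear, so by scaling let $u=1$. After division by $p(p-1)z^2$, Taylor's formula reduces the claim to

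$$\frac{(1+|z|/\gamma)^{p-2}}{2\gamma^2}\le\int_0^1(1-\xi)\,|1+\xi z|^{p-2}\,d\xi .$$

If $|z|\le4$, the left side is at most $\sqrt p/(2\gamma^2)\le1/(4p)$, because $\log^2p\le32\sqrt p$. The right side is at least $\int_0^{1/4}(1-4\xi)^{p-1}d\xi=1/(4p)$.

If $|z|>4$, the range $\xi\ge3/4$ contributes at least $(1+|z|/4)^{p-2}/32$. This suffices because $\gamma\ge4$.

The upper bounds in Theorem 1(a) and (b) follow.

### 4.3 $\ell_p$ Balls with $p\le2$

Here a stronger property of the barrier allows the short steps of path following [Nesterov, Nemirovskii, 94].

**Lemma 4.3:** *Let $\beta$ be differentiable on the interior of $U$ and maximal at $\lambda^0$. Suppose that $e^{\beta/\theta}$ is concave for some $\theta\ge1$, and that $\beta-\log a$ is concave for every nonzero $a\in K$. Then $\beta$ is a $(2\theta+3)$-barrier, and $N\le C\sqrt\theta\log(\theta/\varepsilon)$.*

*Proof:* Taking $a=1$ shows that $\beta$ is concave. Each $\beta-\log a$ is bounded above, so $\beta\to-\infty$ at the boundary.

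Let $u$ be interior, $v\in U$, $z=v-u$ and $\hat u=(u+v)/2$. The tangent to $e^{\beta/\theta}$ at $\hat u$ is nonnegative at $v$, so $\nabla\beta(\hat u)'z\ge-2\theta$. Concavity of $\beta-\log a$ then gives

$$\nabla\beta(u)'z-\frac{a(v)-a(u)}{a(u)}\ge\nabla\beta(\hat u)'z-\frac{a(v)-a(u)}{a(\hat u)}\ge-2\theta-2 .$$

This is the barrier property.

*Proximity.* For $\eta>0$ let $\Psi=\eta d+\beta$ have maximum $W(\eta)$, attained at $\lambda_\eta$. Put $e_\eta(\lambda)=W(\eta)-\Psi(\lambda)$. Since $\Psi-\log a$ is concave and $\lambda_\eta$ maximizes $\Psi$,

$$e_\eta(\lambda)\ge\rho-1-\log\rho,\qquad\text{where }\rho=a(\lambda)/a(\lambda_\eta).$$

Consequently

**4.3.1** $$e_\eta(\lambda)\le\tfrac1{50}\quad\text{implies}\quad\tfrac45a(\lambda_\eta)\le a(\lambda)\le\tfrac54a(\lambda_\eta)\ \text{ for all }a\in K.$$

*One step.* Suppose $e=e_\eta(\lambda)\le1/50$. Linearize about a minimizer of $\psi(\cdot,\lambda)$, so that $\min_Xh(\cdot,\lambda)=d(\lambda)$. Put $D_y=\psi(y,\cdot)-h(y,\cdot)$. Let $(y,u)$ be a saddle point of

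$$\eta\bigl[h(y,u)+\tfrac12D_y(\lambda)\bigr]+\beta(u).$$

This takes two major iterations. The point $u$ maximizes the concave function $\tilde\Psi=\eta\tilde d+\beta$, where

$$\tilde d(v)=\min_{x\in X}\bigl[h(x,v)+\tfrac12D_x(\lambda)\bigr].$$

Note that $\tilde\Psi(\lambda)=\Psi(\lambda)$.

Call $v$ *safe* if $a(v)\ge a(\lambda)/2$ for all $a\in K$. At a safe point $\tilde d\le d$. The safe points of the segment $[\lambda,u]$ form a closed segment $[\lambda,v_1]$, and $\Psi(v_1)\ge\tilde\Psi(v_1)\ge\Psi(\lambda)$. By 4.3.1, $a(v_1)\ge\frac{16}{25}a(\lambda)$ for all $a\in K$. If $v_1\ne u$, the safe segment could therefore be extended. So $u$ is safe.

Let $v=(3\lambda+\lambda_\eta)/4$. By 4.3.1, $D_x(\lambda_\eta)\le2D_x(\lambda)$, and so $\tilde d(v)\ge\frac34d(\lambda)+\frac14d(\lambda_\eta)$. Hence

$$\Psi(u)\ge\tilde\Psi(u)\ge\tilde\Psi(v)\ge\Psi(\lambda)+e/4,$$

that is, $e_\eta(u)\le\frac34e$.

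*The primal point.* The saddle inequality at $\lambda$ gives $\Psi(\lambda)+\frac\eta2D_y(\lambda)\le\tilde\Psi(u)\le W(\eta)$. Thus $\eta D_y(\lambda)\le2e$, and $\eta D_y(u)\le4e\le1$ by 4.3.1.

Put $t=h(y,u)+(2\theta+3)/\eta$. As in 4.2.1, the pair $(t-h(y,\cdot),u)$ is $1/\eta$-centered. So $D_y\le t-h(y,\cdot)$, and

**4.3.2** $$f(y)\le t\le\tilde d(u)+\frac{2\theta+3}\eta\le d(u)+\frac{2\theta+3}\eta .$$

*Increasing $\eta$.* The function

$$\eta\,d(\Lambda/\eta)+\theta\log\bigl(\eta\,e^{\beta(\Lambda/\eta)/\theta}\bigr)$$

is jointly concave in $(\Lambda,\eta)$. Its maximum over $\Lambda$, namely $W(\eta)+\theta\log\eta$, is therefore concave. With $\alpha=1/(15\sqrt\theta)$ this gives, at any fixed multiplier,

$$e_{(1+\alpha)\eta}\le e_{(1+\alpha)\eta}+e_{(1-\alpha)\eta}\le2e_\eta-\theta\log(1-\alpha^2)\le2e_\eta+\tfrac1{100}.$$

Start at $\lambda^0$ with $\eta=1/50$, where $e_\eta\le1/50$ by 2.4.2. Five steps give $e_\eta\le1/200$, after which $\eta$ may be multiplied by $1+\alpha$. By 4.3.2 it suffices to continue until $\eta\ge(2\theta+3)/\varepsilon$. ∎

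For $1<p\le2$ take $q=\sum|u_j|^p$, $\theta=4/(p-1)$ and $\beta=\theta\log(1-q)$. Only the concavity of $\beta-\log a$ needs proof.

On a line with direction $z$ this function is $C^1$, and it is $C^2$ except at finitely many points. At any other point $u$, put $w=1-q(u)$ and denote derivatives along the line by dots. Scale $z$ so that

$$-\ddot\beta=\theta\bigl(\ddot q/w+\dot q^2/w^2\bigr)=1 .$$

Since $|u_j|^p$ is a concave function of $u_j^2$,

$$q(u\pm z)\le q(u)+|\dot q|+\frac{\ddot q}{2(p-1)}\le q(u)+\frac w2+\frac w8<1 .$$

So $|\dot a|\le a(u)$, and the second derivative of $\beta-\log a$ is $-1+(\dot a/a)^2\le0$. This proves the upper bound in Theorem 1(c).

### 4.4 The Lower Bounds

**Ellipsoids.** Map $U$ affinely onto a disc, and identify the disc with the positive semidefinite $2\times2$ matrices $u$ of trace 1. A positive semidefinite matrix $Z$ gives the element $u\mapsto\operatorname{tr}(Zu)$ of $K$.

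Let $P_t$ be independent rotations by $\pm45^\circ$, each sign equally likely, and let $e_t$ be the first column of $P_t$. Put

$$A_0=I,\quad A_t=\operatorname{diag}(\tfrac1{12},\tfrac12)P_t'A_{t-1},\quad s_t=A_t'A_t,\quad a_t=\tfrac32A_{t-1}'e_te_t'A_{t-1}.$$

The two possible values of $a_t$ add up to $\frac32s_{t-1}$, and $s_t\le s_{t-1}/4$. This gives (i) of Lemma 3.4. Condition (iii) holds with $G=3/2$.

For (ii), define $z$ by $A_Tz=(1,0)'$ and put $z_t=A_tz$. Then $z_{t-1}=P_t\operatorname{diag}(12,2)z_t$. If $z_t$ has slope at most 3 in absolute value, then $\operatorname{diag}(12,2)z_t$ has slope at most $1/2$. It follows that

$$(e_t'z_{t-1})^2\ge\tfrac45\|z_{t-1}\|^2,$$

and that $z_{t-1}$ again has slope at most 3. By backward induction this holds for all $t$. At $u^*=zz'/\|z\|^2$,

$$a_t(u^*)-s_{t-1}(u^*)\ge\frac{\|z_{t-1}\|^2}{5\|z\|^2}\ge144^{-T}.$$

So $N\ge(T-1)/4$ whenever $\varepsilon<\frac23\,144^{-T}$. This completes Theorem 1(a).

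**Boxes and large $p$.** Let $b\ge18$ be an integer. Suppose an affine map $\lambda\mapsto(u_{tj})\in\mathbb R^{bT}$ sends $\lambda^0$ to 0, and sends $U$ onto a set lying between $[-1,1]^{bT}$ and $(1+1/b)[-1,1]^{bT}$.

Put $w_{tj}=1+1/b+u_{tj}\in K$, and let $\bar w_t$ be its average over $j=1,\dots,b$. Choose independent uniform indices $j_t$. With $\rho=1-9/b$, set

$$a_t=\rho^tw_{tj_t},\qquad s_t=3\sum_{t<i\le T}\rho^i\bar w_i .$$

Since $Ea_t=(s_{t-1}-s_t)/3$, condition (i) holds.

Take $u^*$ with coordinates $+1$ at the positions $(t,j_t)$ and $-1$ elsewhere. Then $a_t(u^*)\ge2\rho^t$. Also $\bar w_i(u^*)=3/b$, so $s_{t-1}(u^*)\le\rho^t$. Thus (ii) holds with $\mu=\rho^T\ge4^{-9T/b}$.

Finally (iii) holds with $G=b$, because $3+(b+1)/3\le b$. Hence

**4.4.1** $$N\ge(T-1)/4\qquad\text{if }\ \varepsilon<4^{-9T/b}/b .$$

For a box and small $\varepsilon$, take $T=b=\lfloor2^{-19}/\varepsilon\rfloor$. This completes Theorem 1(d).

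For the unit $\ell_p$ ball with $p$ large, take

$$b=\Bigl\lfloor\frac p{4\log p}\Bigr\rfloor,\qquad T=\Bigl\lfloor\frac b{36}\log_2\frac1\varepsilon\Bigr\rfloor .$$

Let the $u_{tj}$ be $bT$ coordinates of $\lambda$, multiplied by $(bT)^{1/p}$. Since $\varepsilon\ge2^{-p}$, we have $bT\le p^3\le m$ and $(bT)^{1/p}\le1+1/b$. So the map is as required.

Since $\varepsilon\le p^{-2}$, we have $4^{-9T/b}/b\ge\sqrt\varepsilon/b>\varepsilon$, and 4.4.1 applies. For bounded $p$ the claim follows from $N\ge1$. This completes Theorem 1(b).

**Small $p$.** Let $b=\lceil r\rceil$. By Hölder's inequality the functions

$$a_j(u)=b^{1/r}-\sum_{i\le b}u_i+2u_j,\qquad j=1,\dots,b,$$

belong to $K$, and their average $s$ satisfies $s\ge(2/b)s(0)$.

Let $g$ be admissible for $s$ in 2.2.2. Evaluating $a_j\le g(a_j)s$ at the $j$-th unit vector gives

$$g(a_j)\ge\frac2{b^{1/r}-1+2/b}\ge\frac{c\,r}{\log r}.$$

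Averaging over $j$ shows that $\kappa_\varepsilon\ge cr/\log r$ for $\varepsilon\le1/r$. Theorem 2 now completes Theorem 1(c). ∎

## 5. EXTENSION AND COMPARISON

**Sharpness of Theorem 2.** In the ranges given in Theorem 1, the upper bound of Theorem 2 is attained up to a constant by ellipsoids, boxes and $\ell_p$ balls with $p\ge2$. The lower bound is attained up to logarithmic factors as $p\to1$ with $\varepsilon=1/r$. So neither exponent of $\kappa_\varepsilon$ can be improved. We have not determined where an arbitrary body lies between the two.

**Conic constraints.** Suppose $-(\phi_1,\dots,\phi_m)$ is required to lie in a proper cone $\mathcal C$, and the constraint map is convex with respect to $\mathcal C$. The penalty form of the problem has $U=\{\lambda\in\mathcal C^*\mid\lambda'e\le R\}$, where $e$ is interior to $\mathcal C$. Then $K$ is isomorphic to $\mathcal C\times\mathbb R_+$.

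Admissible functionals in 2.2.2 may be added over the factors of a product. A second order cone contributes 2, since all its bases are ellipsoids. Thus $J$ second order cone constraints of any dimensions give $\kappa_\delta\le2J+1$, and Theorem 2 gives a linear rate independent of those dimensions.

**The original subproblem.** The idea of Section 4.1 also applies to the Rosen–Kreuser subproblem with its constraints neither shifted nor relaxed. Let all $\phi_j$ be convex. Suppose the problem of minimizing $\phi_0$ over $X$ subject to $\phi_j\le0$ has a solution, with value $f^*$ and Kuhn–Tucker vector $\lambda^*$.

Start now from any $\lambda^0\ge\lambda^*$, and put $\alpha_k=1/(k+2)$. Let $h_j$ be the linearization of $\phi_j$ about a minimizer of $\psi(\cdot,\lambda^k)$ over $X$. Solve

$$V_k=\min\{\psi(y,(1-\alpha_k)\lambda^k)\mid y\in X,\ h_j(y)\le0,\ j=1,\dots,m\},$$

with multipliers $\mu^k\ge0$, and set $\lambda^{k+1}=(1-\alpha_k)\lambda^k+\mu^k$. Then

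$$V_k\le d(\lambda^{k+1})\le f^*,\qquad(1-\alpha_k)\lambda^k\ge\alpha_k\lambda^0\ge\alpha_k\lambda^* .$$

Let $y$ be feasible for the subproblem, and let $D\ge0$ be the vector of errors $\phi_j(y)-h_j(y)$. Then

$$\psi(y,\lambda^k)\ge d(\lambda^k)+D'\lambda^k,\qquad\phi_0(y)\ge f^*-D'\lambda^* .$$

Combine these with weights $1-\alpha_k$ and $\alpha_k$. With $V_{-1}=d(\lambda^0)$ we obtain

$$V_k\ge V_{k-1}+\alpha_k(f^*-V_{k-1}),\qquad\text{so}\qquad f^*-V_k\le\frac{f^*-d(\lambda^0)}{k+2}.$$

This is a forced increase of the lower bounds, of the kind sought in Remark 2.3.2 of [Rosen, Kreuser, 72]. It uses a different multiplier rule and point of linearization. We make no claim for their least squares rule.

**Other methods.** A self-concordant barrier with parameter $\nu$ gives an ellipsoid which approximates $U$ within a factor $\nu+2\sqrt\nu$ [Nesterov, 04]. For the $\ell_p$ ball this forces $\nu\ge m^{|1/2-1/p|}/3$. The parameters in Section 4 do not depend on $m$.

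The subproblems of [Ben-Tal et al., 15] are simpler than ours, since they contain no linearized constraints, and that work allows concave dependence on the uncertain parameter. For affine dependence over an ellipsoid, Theorem 1(a) shows that adding the linearizations replaces their $1/\varepsilon^2$ by $\log(1/\varepsilon)$.

Theorem 1(a) also shows that quadratic convergence cannot be made uniform over convex problems by any Lagrangian method, even when $U$ is a disc. The local theorems are not contradicted, since their constants depend on the data.
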